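# Eigenvalue stepsizes and the extragradient method beyond the Lipschitz bound for cocoercive plus skew variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which fixed stepsizes for projection methods can be read off from eigenvalues. Let $A=B+S$ on a real Hilbert space, where $B$ is $\frac1L$-cocoercive and $S$ is bounded, linear and skew. We prove that the extragradient method converges weakly, on every closed convex set on which the variational inequality is solvable, if $\lambda L<1$ and $\lambda\|S\|\le\frac34$. These conditions admit stepsizes larger than Korpelevich's bound, and $\frac34$ cannot be raised above $(\sqrt7-1)/2\approx0.823$. If $B$ is the gradient of a convex function, $L$ is its least Lipschitz constant and $\|S\|\le\frac34L$, then $1/L$ is the exact threshold for convergence over all feasible sets and constant shifts of $A$. For monotone $m\times m$ matrices $M\neq0$, $m\ge2$, with spectral radius $\rho(M)$, we deduce that the rule $\lambda=\theta/\rho(M)$ always gives convergence if and only if $\theta<1/m$. The same holds for the projection and contraction method.

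**MSC:** 65K15; 47J25; 47H05; 90C33

**Keywords:** Variational inequalities; Extragradient method; Projection and contraction method; Stepsize; Cocoercive operator; Spectral radius

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is monotone with least Lipschitz constant $L_A<\infty$. We consider the variational inequality problem (VIP)

$$\text{find } p\in C \text{ such that } \langle Ap,v-p\rangle\ge0\quad\forall v\in C, \tag{1.1}$$

and write $VI(C,A)$ for its solution set. Korpelevich [12] proposed the extragradient method (EGM):

$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ x_{n+1}=P_C(x_n-\lambda Ay_n).\end{cases} \tag{1.2}$$

The subgradient extragradient method (SEGM) of Censor et al. [6] keeps $y_n$ and continues with

$$x_{n+1}=P_{T_n}(x_n-\lambda Ay_n),\qquad T_n=\{v:\langle x_n-\lambda Ax_n-y_n,v-y_n\rangle\le0\}. \tag{1.3}$$

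The projection and contraction method (PCM) of He [10] and of Solodov and Tseng [16] continues instead with

$$h_n=x_n-y_n-\lambda(Ax_n-Ay_n),\qquad x_{n+1}=x_n-\gamma\frac{\langle x_n-y_n,h_n\rangle}{\|h_n\|^2}h_n, \tag{1.4}$$

where $\gamma\in(0,2)$, and $x_{n+1}=x_n$ if $h_n=0$. When (1.1) is solvable, all three methods converge weakly for $0<\lambda<1/L_A$.

Jolaoso and Aphane [11] avoided estimating $L_A$ by adding a line search to an inertial PCM. In their Example 4.1 they compare it with fixed-step methods on the Harker–Pang model $Ax=Mx+q$ [9]. The competing methods are run with $\lambda=1/(2L)$ and $L=\max(\operatorname{eig}(M))$, which we read as the spectral radius $\rho(M)$. For a nonnormal matrix this number can be much smaller than $L_A=\|M\|$. The choice is nevertheless plausible, because for $C=\mathbb R^m$ the stability of the EGM is governed by the eigenvalues; see [2]. This suggests the following question.

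> In the presence of constraints, can eigenvalues replace the Lipschitz constant in the stepsize condition, and which eigenvalue rule is the right one?

For the PCM it is known that only a one-sided Lipschitz constant matters [16]; see also [7] for methods with a projection correction. We did not find such a result for the EGM. Its classical proof gives nothing once $\lambda L_A>1$, and the recent analyses [5, 17] also work with $\lambda L_A\le1$. The sharp constant for reflected methods in [15] is likewise a uniform bound in terms of the Lipschitz constant. If $A=B+S$ with $B$ $\frac1L$-cocoercive and $S$ skew, the splitting method of Briceño-Arias and Davis [4] allows $\lambda<4/(L+\sqrt{L^2+16\|S\|^2})$, but it evaluates $B$ and $S$ separately.

In this paper we show that, for such an operator, the unmodified EGM converges weakly on every solvable problem under the two separate conditions

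$$\lambda L<1,\qquad\lambda\|S\|\le\tfrac34 .$$

Thus a skew part of moderate size does not reduce the admissible stepsize at all, although it may increase $L_A$ by 40%. This answers the question in two ways.

- If the skew part of a monotone matrix $M\ne0$ has at most $\frac34$ of the norm of its symmetric part, the exact threshold of the EGM is the reciprocal of the largest eigenvalue of the *symmetric part*.
- If only the eigenvalues of $M$ are known, their maximum has to be replaced by a *sum*. The condition $\lambda\sum|\mu_j|<1$ is always sufficient, and for real spectra it cannot be improved.

The proof combines projection inequalities along cycles of iterates and checks the resulting quadratic form by Fourier transform. This is an instance of the multiplier technique of Zames and Falb [18]. Frequency-domain arguments were applied to first-order methods in [1, 13], and cyclic monotonicity is used for extragradient-type methods in [17].

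## 2 Preliminaries

The metric projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_Cx,P_Cx-v\rangle\ge0\quad\forall x\in H,\ v\in C. \tag{2.1}$$

For a bounded linear operator $M$ we put $M_s=\frac12(M+M^*)$ and $M_a=\frac12(M-M^*)$. Thus $M$ is monotone if and only if $M_s$ is positive semidefinite.

**Definition 2.1**

(i) For $L>0$, a mapping $B:H\to H$ is *$\frac1L$-cocoercive* (or inverse strongly monotone) if $\|Bx-By\|^2\le L\langle Bx-By,x-y\rangle$ for all $x,y$. For $L=1$ it is called *firmly nonexpansive*, and then $I-B$ is also firmly nonexpansive.

(ii) A bounded linear operator $S$ is *skew* if $S^*=-S$.

(iii) A stepsize $\lambda>0$ is *safe* for a method and an operator $A$ if the following holds. For every closed convex $C$, every $q\in H$ with $VI(C,A+q)\ne\emptyset$ and every $x_0\in C$, the sequence $\{x_n\}$ generated for $A+q$ converges weakly to a point of $VI(C,A+q)$.

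If $S$ is skew and $e,f$ are orthonormal, then $\|Se\|^2+\|Sf\|^2\ge2\langle Se,f\rangle^2$. Since $Se\perp e$, the Hilbert–Schmidt norm therefore satisfies

$$2\|S\|^2\le\|S\|_{HS}^2. \tag{2.2}$$

**Lemma 2.2** (Baillon–Haddad; see [3, Theorem 18.15]) *Let $\varphi:H\to\mathbb R$ be convex and Fréchet differentiable, and let $L>0$. The following are equivalent:*

(i) *$\nabla\varphi$ is $L$-Lipschitz continuous;*

(ii) *$\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle\le L\|x-y\|^2$ for all $x,y$;*

(iii) *$\nabla\varphi$ is $\frac1L$-cocoercive.*

The next three lemmas are known. We recall their proofs to show that $\lambda L_A<1$ is not needed. In all three we assume $VI(C,A)\ne\emptyset$.

**Lemma 2.3** *Let $y_n=P_C(x_n-\lambda Ax_n)$. If $x_n-y_n\to0$ and $\{\|x_n-p\|\}$ converges for each $p\in VI(C,A)$, then $\{x_n\}$ converges weakly to a point of $VI(C,A)$.*

*Proof* For $v\in C$, monotonicity and (2.1) give

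$$\lambda\langle Av,v-y_n\rangle\ge\lambda\langle Ay_n,v-y_n\rangle\ge\langle x_n-y_n-\lambda(Ax_n-Ay_n),v-y_n\rangle\to0 .$$

By Minty's lemma every weak cluster point solves (1.1). Opial's lemma finishes the proof. □

**Lemma 2.4** ([12]) *For every $\lambda>0$ and $p\in VI(C,A)$, the EGM satisfies*

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+(\lambda^2L_A^2-1)\|x_n-y_n\|^2 .$$

*Proof* Add (2.1) for $x_{n+1}$ with $v=p$, (2.1) for $y_n$ with $v=x_{n+1}$, and $\lambda\langle Ay_n,y_n-p\rangle\ge0$. This yields

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\|x_n-y_n\|^2-\|x_{n+1}-y_n\|^2+2\lambda\langle Ax_n-Ay_n,x_{n+1}-y_n\rangle .$$

Now apply Young's inequality to the last term. □

**Lemma 2.5** (see [10, 16]) *If $\langle Ax-Ay,x-y\rangle\le L\|x-y\|^2$ for all $x,y$, and $\lambda L<1$, then the PCM converges weakly to a point of $VI(C,A)$.*

*Proof* For $p\in VI(C,A)$ we have $\langle h_n,y_n-p\rangle\ge0$. Moreover, $\langle h_n,x_n-y_n\rangle\ge(1-\lambda L)\|x_n-y_n\|^2$ and $\|h_n\|\le(1+\lambda L_A)\|x_n-y_n\|$. Hence

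$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\gamma(2-\gamma)\Big(\frac{1-\lambda L}{1+\lambda L_A}\Big)^2\|x_n-y_n\|^2,$$

and Lemma 2.3 applies. □

## 3 Main results

We analyze the EGM under the following conditions. The decomposition of $A$ is used only in the analysis.

**Assumption 3.1**

A. $A=B+S$, where $B$ is $\frac1L$-cocoercive and $S$ is skew;

B. $VI(C,A)\ne\emptyset$;

C. the stepsize $\lambda>0$ satisfies $\lambda L<1$ and $\lambda\|S\|\le\frac34$.

We first fix some notation. Let $\{x_n\},\{y_n\}$ be generated by (1.2) from any $x_0\in H$, and let $p\in VI(C,A)$. Translations preserve Assumption 3.1, so we may take $p=0$. Put

$$Fx=\lambda(Bx-B0),\qquad N=I-F,\qquad K=\lambda S .$$

Then $F$ and $N$ are firmly nonexpansive and vanish at $0$. Also $\lambda Ax=Fx+Kx+\lambda A0$ and $\lambda L_A\le2$. Define

$$u_n=x_n-y_n,\quad d_n=x_n-x_{n+1},\quad c_n=Nx_n-Nx_{n+1},\quad r_n=Nx_n-y_n,\quad z_n=Fy_n,$$

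and

$$k_n=K(2d_n-d_{n+1}),\qquad\sigma_n^2=\|c_n\|^2+\|d_n\|^2+\|r_n\|^2+\|z_n\|^2 . \tag{3.1}$$

Observe that

$$g_n:=y_n-y_{n+1}=c_n+r_{n+1}-r_n,\qquad r_n+z_n=Nx_n-Ny_n . \tag{3.2}$$

Since $F$ is $\lambda L$-Lipschitz continuous, the second identity gives

$$(1-\lambda L)\|u_n\|^2\le\langle r_n+z_n,u_n\rangle . \tag{3.3}$$

By a *boundary term* $\Theta_n$ we mean a fixed finite linear combination, with numerical coefficients, of products $\langle v,w\rangle$ and $\langle Kv,w\rangle$. Here $w$ is one of $u,c,d,r,z$, the vector $v$ is one of $x,y,u,c,d,r,z$, and all indices lie between $n$ and $n+3$. We write $\alpha_n\simeq\beta_n$ if $\alpha_n-\beta_n=\Theta_{n+1}-\Theta_n$ for a boundary term $\Theta_n$.

Because $0=P_C(-\lambda A0)$, we have $\|y_n\|\le2\|x_n\|$ and $\|x_{n+1}\|\le5\|x_n\|$. Consequently

$$\sigma_n^2+|\Theta_n|\le\text{const}\cdot\|x_n\|^2, \tag{3.4}$$

where the constant depends only on the coefficients of $\Theta_n$.

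**Lemma 3.2** *Let*

$$\begin{aligned}G_n={}&2\|r_{n+1}-r_n\|^2+4\|c_n\|^2-4\langle c_n,r_n+d_n\rangle+\tfrac92\|d_n\|^2-2\langle d_n,d_{n+1}\rangle\\&+3\|r_n+z_n\|^2+3\|z_n\|^2-2\langle z_n,3d_n-d_{n+1}\rangle+2\langle k_n,c_n+r_{n+1}-r_n\rangle\end{aligned} \tag{3.5}$$

*and*

$$E_n=3\langle r_n+z_n,u_n-r_n-z_n\rangle+3\langle z_n,y_n-z_n\rangle+4\langle c_n,d_n-c_n\rangle .$$

*Then $E_n\ge0$, and there is a boundary term $\Theta_n$ such that*

$$G_n+E_n\le\tfrac32\big(\|x_n\|^2-\|x_{n+1}\|^2\big)+\Theta_{n+1}-\Theta_n\quad\forall n\ge0. \tag{3.6}$$

*Proof* Each term of $E_n$ is nonnegative, by (3.2) and the firm nonexpansiveness of $N$ and $F$.

Put $b_n=r_n-Kx_n$ and $e_n=d_n-z_n-Ky_n$. By (2.1) and (1.1), for every $v\in C$,

$$\langle b_n-\lambda A0,y_n-v\rangle\ge0,\qquad\langle e_n-\lambda A0,x_{n+1}-v\rangle\ge0,\qquad\langle-\lambda A0,0-v\rangle\ge0 .$$

We add these inequalities along the three cycles

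$$(0,y_n,y_{n+1},x_{n+1}),\qquad(0,y_n,y_{n+1},y_{n+2},x_{n+2},x_{n+1}),\qquad(x_{n+1},x_{n+2}),$$

taking for $v$ at each point the next point of the cycle. The terms with $A0$ cancel, and we obtain

$$\begin{aligned}0&\le\langle b_n,g_n\rangle-\langle b_{n+1},u_{n+1}\rangle+\langle e_n,x_{n+1}\rangle,\\0&\le\langle b_n,g_n\rangle+\langle b_{n+1},g_{n+1}\rangle-\langle b_{n+2},u_{n+2}\rangle-\langle e_{n+1},d_{n+1}\rangle+\langle e_n,x_{n+1}\rangle,\\0&\le\langle e_n-e_{n+1},d_{n+1}\rangle .\end{aligned}$$

Let $J_n\ge0$ be the sum of the right-hand sides with weights $2,1,2$. The products $\langle b_n,g_n\rangle$, $\langle b_n,u_n\rangle$ and $\langle e_n,d_n\rangle$ are boundary terms, so their indices may be shifted. Therefore

$$J_n\simeq\langle r_n-Kx_n,4g_n-3u_n\rangle+\langle d_n-z_n-Ky_n,3x_{n+1}-3d_n+2d_{n+1}\rangle . \tag{3.7}$$

Since $\langle Kx_n,u_n\rangle=\langle Ky_n,x_n\rangle$, the terms of (3.7) that contain $K$ add up to

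$$-4\langle Kx_n,g_n\rangle+\langle Ky_n,6d_n-2d_{n+1}\rangle . \tag{3.8}$$

The product $\langle Kx_n,y_n\rangle=-\langle Kx_n,u_n\rangle$ is a boundary term, and so

$$\langle Kx_n,g_n\rangle\simeq\langle K(x_{n+1}-x_n),y_{n+1}\rangle=\langle Ky_{n+1},d_n\rangle .$$

Also $2\langle Ky_n,d_n\rangle\simeq2\langle Ky_{n+1},d_{n+1}\rangle$. Hence (3.8) is equivalent under $\simeq$ to

$$4\langle Kg_n,d_n\rangle-2\langle Kg_n,d_{n+1}\rangle=-2\langle k_n,g_n\rangle .$$

For the other terms of (3.7) we use (3.2) and $x_{n+1}=y_n+u_n-d_n$:

$$4\langle r_n,g_n\rangle\simeq4\langle r_n,c_n\rangle-2\|r_{n+1}-r_n\|^2,$$

$$\langle d_n,3x_{n+1}-3d_n+2d_{n+1}\rangle=\tfrac32\big(\|x_n\|^2-\|x_{n+1}\|^2\big)-\tfrac92\|d_n\|^2+2\langle d_n,d_{n+1}\rangle,$$

$$\begin{aligned}&-3\langle r_n,u_n\rangle-\langle z_n,3x_{n+1}-3d_n+2d_{n+1}\rangle\\&\qquad=-3\langle r_n+z_n,u_n\rangle-3\langle z_n,y_n\rangle+2\langle z_n,3d_n-d_{n+1}\rangle .\end{aligned}$$

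Adding the four contributions, we find $0\le J_n\simeq\frac32(\|x_n\|^2-\|x_{n+1}\|^2)-G_n-E_n$. This is (3.6). □

A single $G_n$ need not be nonnegative. The next lemma shows that their sum is coercive.

**Lemma 3.3** *There is an absolute constant $\varepsilon>0$ with the following property. Let $K$ be skew with $\|K\|\le\frac34$, and let $c_n,d_n,r_n,z_n$ $(n\in\mathbb Z)$ be arbitrary finitely supported sequences in $H$. Define $k_n,\sigma_n,G_n$ by (3.1) and (3.5). Then*

$$\sum_nG_n\ge\varepsilon\sum_n\sigma_n^2 .$$

*Proof* Completing the squares in $c_n$ and $z_n$ gives

$$G_n=\big\|2c_n-r_n-d_n+\tfrac12k_n\big\|^2+\tfrac16\|6z_n+3r_n-3d_n+d_{n+1}\|^2+R_n, \tag{3.9}$$

where

$$\begin{aligned}R_n={}&2\|r_{n+1}-r_n\|^2+\tfrac12\|r_n\|^2+\langle r_n,d_n-d_{n+1}\rangle+\langle k_n,2r_{n+1}-r_n+d_n\rangle\\&-\tfrac14\|k_n\|^2+2\|d_n\|^2-\tfrac16\|d_{n+1}\|^2-\langle d_n,d_{n+1}\rangle .\end{aligned}$$

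The two squares in (3.9) control $c_n$ and $z_n$ in terms of $r$ and $d$. It therefore suffices to find an absolute $\varepsilon_0>0$ such that

$$\sum_nR_n\ge\varepsilon_0\sum_n\big(\|r_n\|^2+\|d_n\|^2\big). \tag{3.10}$$

On the complexification of $H$ we have $K=i\Sigma$, where $\Sigma$ is self-adjoint with spectrum in $[-\frac34,\frac34]$. Put $\zeta=e^{i\omega}$, $\eta=1-\cos\omega$, $\hat r=\sum r_n\zeta^{-n}$ and $\hat d=\sum d_n\zeta^{-n}$. By Parseval's identity,

$$\sum_nR_n=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(a\|\hat r\|^2+\operatorname{Re}\langle\ell(\Sigma)\hat d,\hat r\rangle+\langle b(\Sigma)\hat d,\hat d\rangle\Big)d\omega,$$

with

$$a=\tfrac12+4\eta,\qquad b(s)=\tfrac56+\eta+s\sin\omega-\tfrac{s^2}4(1+4\eta),$$

$$\ell(s)=1-\zeta+is(2-\zeta)(2\bar\zeta-1)=\eta+3s\sin\omega+i\big(s(1-5\eta)-\sin\omega\big).$$

Since $\sin^2\omega=2\eta-\eta^2$, for real $s$ we get

$$|\ell(s)|^2=2\eta+2s(8\eta-1)\sin\omega+s^2(1+4\eta)^2,$$

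and hence

$$4ab(s)-|\ell(s)|^2=\tfrac53+\tfrac{40}3\eta+16\eta^2+4s\sin\omega-s^2\big(\tfrac32+14\eta+32\eta^2\big).$$

Let $|s|\le\frac34$ and $t=|\sin\omega|$. The inequality $4\cos\omega+3t\le5$ means that $4\eta\ge3t-1$. Thus

$$\begin{aligned}96\big(4ab(s)-|\ell(s)|^2\big)&\ge79+524\eta-192\eta^2-288t\\&=79+140\eta+192t^2-288t\\&\ge192t^2-183t+44>0,\end{aligned}$$

because $183^2=33489<33792=4\cdot192\cdot44$.

So the Hermitian $2\times2$ matrix with diagonal entries $a,b(s)$ and off-diagonal entry $\ell(s)/2$ is positive definite for all $(\omega,s)$ in the compact set $[-\pi,\pi]\times[-\frac34,\frac34]$. It is bounded below there by $\varepsilon_0I$ for some $\varepsilon_0>0$. The spectral theorem for $\Sigma$ now gives (3.10). □

We can now prove the convergence theorem.

**Theorem 3.4** *Under Assumption 3.1, for every $x_0\in H$ the sequence $\{x_n\}$ generated by (1.2) converges weakly to a point of $VI(C,A)$. There is an absolute constant $\Gamma$ such that*

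$$\sum_{n=0}^\infty\|x_n-y_n\|^2\le\frac{\Gamma}{1-\lambda L}\operatorname{dist}\big(x_0,VI(C,A)\big)^2 . \tag{3.11}$$

*If, in addition, $\operatorname{dist}(x_n,VI(C,A))\le\beta\|x_n-y_n\|$ for some $\beta$ and all large $n$, then the convergence is strong and $R$-linear.*

*Proof* Let $p\in VI(C,A)$ be arbitrary, and translate it to $0$ as above. To prove (3.11) we consider two cases.

CASE A: $C$ is bounded. Fix $j\ge1$. Apply Lemma 3.3 to the sequences that agree with $c_n,d_n,r_n,z_n$ for $0\le n\le j$ and vanish otherwise. The corresponding quantities (3.5) equal $G_n$ for $0\le n<j$. The only other ones that can be nonzero have indices $-1$ and $j$, and they are bounded by absolute multiples of $\sigma_0^2$ and $\sigma_j^2$. Summing (3.6) and using (3.4) at $n=0$, we obtain an absolute constant $\Gamma_1$ with

$$\varepsilon\sum_{n\le j}\sigma_n^2+\sum_{n<j}E_n\le\Gamma_1\|x_0\|^2+\Gamma_1\sigma_j^2+|\Theta_j| . \tag{3.12}$$

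Since $\{x_n\}$ is bounded, (3.4) shows that the right-hand side is bounded in $j$. Hence $\sum\sigma_n^2<\infty$. So $c_n,d_n,r_n,z_n\to0$, and $u_n\to0$ by (3.3). Every product in $\Theta_j$ now has one bounded factor and one factor tending to zero, so $\Theta_j\to0$. Letting $j\to\infty$ in (3.12) gives

$$\varepsilon\sum_n\sigma_n^2+\sum_nE_n\le\Gamma_1\|x_0\|^2 .$$

By (3.3) we have $(1-\lambda L)\|u_n\|^2\le\frac13E_n+2\sigma_n^2$. Therefore

$$\sum_n\|u_n\|^2\le\frac{\Gamma}{1-\lambda L}\|x_0-p\|^2, \tag{3.13}$$

where $\Gamma$ is absolute. In particular, it does not depend on the diameter of $C$.

CASE B: $C$ is unbounded. Fix $j$, and let $C'$ be the intersection of $C$ with a closed ball containing $p$ and all $x_n,y_n$ with $n\le j$. Then $p\in VI(C',A)$, and the EGM on $C'$ produces the same $x_n,y_n$ for $n\le j$. Case A bounds $\sum_{n\le j}\|u_n\|^2$ by the right-hand side of (3.13). Since $j$ is arbitrary, (3.13) holds again.

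Taking the infimum over $p$ proves (3.11). By Lemma 2.4,

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+3\|u_n\|^2 .$$

The last term is summable, so $\{\|x_n-p\|\}$ converges for every solution $p$. Weak convergence follows from Lemma 2.3.

Finally, suppose that the error bound holds, and put $t_n=\sum_{j\ge n}\|u_j\|^2$. Applying (3.11) with starting point $x_n$ gives $t_n\le\beta'(t_n-t_{n+1})$ for some $\beta'>1$ and all large $n$. So $t_n$, and with it $\|u_n\|$, decays geometrically. Since $\|x_{n+1}-x_n\|\le(1+\lambda L_A)\|u_n\|$, the last assertion follows. □

We turn to necessary conditions.

**Lemma 3.5** *Suppose that $\lambda\langle Ax-Ay,x-y\rangle\ge\|x-y\|^2$ for some $x\ne y$. Then $\lambda$ is not safe for the EGM. If equality holds, it is not safe for the PCM either.*

*Proof* Take the segment $C=[y,x]$, the shift $q=-Ay$ and $x_0=x$. Then $y$ solves the problem and $x$ does not. The hypothesis gives $y_0=P_C(x-\lambda(Ax-Ay))=y$, so the EGM returns $x_1=P_Cx=x$. In the case of equality we have $\langle x_0-y_0,h_0\rangle=0$, and the PCM also returns $x$. □

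**Corollary 3.6** *Let $A=\nabla\varphi+S$, where $\varphi$ is convex and Fréchet differentiable, $L>0$ is the least Lipschitz constant of $\nabla\varphi$, and $S$ is skew with $\|S\|\le\frac34L$. For the EGM, every $\lambda<1/L$ is safe and no $\lambda>1/L$ is safe.*

*In particular, if $M\ne0$ is a monotone matrix with $\|M_a\|\le\frac34\|M_s\|$, then $\lambda$ is safe for the EGM if and only if $\lambda\,\rho(M_s)<1$.*

*Proof* Sufficiency follows from Lemma 2.2 and Theorem 3.4 with $B=\nabla\varphi+q$. If $\lambda>1/L$, Lemma 2.2 provides $x,y$ with

$$\lambda\langle Ax-Ay,x-y\rangle=\lambda\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle>\|x-y\|^2,$$

and Lemma 3.5 applies. For a matrix, take $\varphi(x)=\frac12\langle M_sx,x\rangle$. A leading eigenvector of $M_s$ then excludes $\lambda=1/L$ as well. □

The next theorem describes what the eigenvalues of $M$ itself can guarantee.

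**Theorem 3.7** *Let $m\ge2$. Let $\mu_1,\dots,\mu_m$ be a list of complex numbers with nonnegative real parts that is invariant under conjugation, and put $\tau=\sum\mu_j$. Let $\mathcal M$ be the set of monotone real $m\times m$ matrices with these eigenvalues.*

(i) *For the PCM, $\lambda$ is safe for all $M\in\mathcal M$ if and only if $\lambda\tau<1$.*

(ii) *The same is true for the EGM if $\sum\mu_j^2\ge-\tau^2/8$, and in particular if all $\mu_j$ are real.*

(iii) *For any such list, $\lambda\sum|\mu_j|<1$ implies that $\lambda$ is safe for both methods and all $M\in\mathcal M$.*

*Consequently, for either method, $\lambda=\theta/\rho(M)$ with $\theta>0$ is safe for every nonzero monotone $m\times m$ matrix $M$ if and only if $\theta<1/m$.*

*Proof* Let $M\in\mathcal M$. The matrix $M_s$ is positive semidefinite with trace $\tau$, so $\|M_s\|\le\|M_s\|_{HS}\le\tau$. Moreover, $\sum\mu_j^2=\operatorname{tr}M^2=\|M_s\|_{HS}^2-\|M_a\|_{HS}^2$. By (2.2),

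$$2\|M_a\|^2\le\tau^2-\sum_j\mu_j^2=\sum_{j\ne l}\mu_j\mu_l\le\Big(\sum_j|\mu_j|\Big)^2 . \tag{3.14}$$

Sufficiency in (i) is Lemma 2.5. Under the hypothesis of (ii), (3.14) gives $\|M_a\|\le\frac34\tau$, so Theorem 3.4 applies when $\lambda\tau<1$. In (iii) we have $\lambda\|M_s\|<1$ and $\lambda\|M_a\|<1/\sqrt2<\frac34$, so both results apply.

For necessity we use a real form of the triangular model of Livšic [14]. To a real eigenvalue $\mu$ assign the $1\times1$ block $(\mu)$ and the number $\sqrt\mu$. To a nonreal pair $\mu,\bar\mu$ assign the block and the vector

$$\begin{pmatrix}2\operatorname{Re}\mu&-|\mu|\\|\mu|&0\end{pmatrix},\qquad\begin{pmatrix}\sqrt{2\operatorname{Re}\mu}\\0\end{pmatrix}.$$

Call the blocks $M_j$ and the vectors $v_j$. Let $M$ be block lower triangular, with diagonal blocks $M_j$ and with $2v_jv_l^T$ in position $(j,l)$ for $j>l$. Then $M$ has the prescribed eigenvalues, and $M_s=vv^T$, where $v=(v_j)$ satisfies $\|v\|^2=\tau$. Since $m\ge2$, the function $\langle Mx,x\rangle$ takes every value in $[0,\tau]$ on the unit sphere. If $\lambda\tau\ge1$, it takes the value $1/\lambda$. By Lemma 3.5 with $y=0$, the stepsize is then safe for neither method.

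The above bounds also show that $\rho(M)>0$ for every nonzero monotone $M$. The last assertion follows from (iii) and from the case $\mu_1=\dots=\mu_m=1$. □

**Remark 3.8**

(a) Theorem 3.4 goes strictly beyond the condition $\lambda L_A<1$. For

$$M=\begin{pmatrix}1&3/4\\-3/4&0\end{pmatrix}$$

we have $L_A=(2+\sqrt{13})/4\approx1.40$, whereas the safe stepsizes of the EGM are exactly $0<\lambda<1$.

(b) The constant $\frac34$ in Assumption 3.1 cannot be replaced by any $\kappa>(\sqrt7-1)/2$. On $C=H=\mathbb C\cong\mathbb R^2$ take $\lambda=1$, $Sx=i\kappa x$ and the $\frac1L$-cocoercive operator $Bx=\frac L2(1+i)x$. Each step of the EGM multiplies $x_n$ by $\frac34+(\mu-\frac12)^2$, where $\mu=\frac L2+i(\frac L2+\kappa)$. As $L\uparrow1$, this factor tends to $\frac34-(\frac12+\kappa)^2<-1$.

(c) Theorem 3.4 covers saddle functions $f_1(x)+\langle Qx,y\rangle-f_2(y)$, where $Q$ is bounded and linear and $f_1,f_2$ are convex with $L$-Lipschitz gradients. The stepsize conditions become $\lambda L<1$ and $\lambda\|Q\|\le\frac34$.

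## 4 Examples

We now apply the results to the operators behind the two test problems of [11], and then compare the EGM with the SEGM. All calculations are exact.

**Example 4.1** A Harker–Pang matrix has the form $M=UU^T+S+D$, with $S$ skew and $D$ diagonal and positive definite. Consider the rule $\lambda=1/(2\rho(M))$.

For $m=2$ we have $\|M_s\|<\operatorname{tr}M\le2\rho(M)$, and $\|M_a\|\le\rho(M)$ by (3.14). The rule is then safe for both the EGM and the PCM.

It fails in every dimension $m\ge3$. Let $M$ have entries $1$ on and below the diagonal and $0$ above it, let $q=0$, and put $\mathbf 1=(1,\dots,1)^T$. Then $M_s=\frac12\mathbf 1\mathbf 1^T+\frac12I$, so $M$ has the required form, and the rule gives $\lambda=\frac12$.

- On $C=\mathbb R\mathbf 1$ the EGM reads $x_{n+1}=(1-t+t^2)x_n$ with $t=(m+1)/4$. From any nonzero $x_0\in C$, it stays fixed if $m=3$ and diverges geometrically if $m\ge4$.
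- On the line spanned by $x_0=(1,1,1,0,\dots,0)^T$ the PCM stays at $x_0$, because $\lambda\langle Mx_0,x_0\rangle=3=\|x_0\|^2$.

In both cases the feasible set is polyhedral and the only solution is $0$. For this matrix $\|M_s\|=(m+1)/2$ and $\|M_a\|^2\le m(m-1)/8$. By Corollary 3.6, the safe stepsizes of the EGM are exactly $0<\lambda<2/(m+1)$.

This example concerns the worst case. It makes no claim about the random instances in [11], and the line-search algorithm of that paper does not use the rule.

**Example 4.2** The operator in Example 4.2 of [11] is built from the Volterra operator $(Vx)(t)=\int_0^tx(s)\,ds$ on $L_2([0,1])$. It has $\rho(V)=0$ and $\|V\|=2/\pi$; see [8]. The spectrum thus suggests no restriction on $\lambda$, while the classical condition is $\lambda<\pi/2$.

We have $V_sx=\frac12\langle x,1\rangle1$, so $\|V_s\|=\frac12$. The kernel of $V_a$ is $\frac12\operatorname{sign}(t-s)$, so (2.2) gives $\|V_a\|\le1/(2\sqrt2)<\frac34\|V_s\|$. The function $\langle Vx,x\rangle$ takes every value in $[0,\frac12]$ on the unit sphere. By Theorem 3.4 and Lemmas 2.5 and 3.5, the safe stepsizes for $A=V$ are exactly

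$$0<\lambda<2,$$

both for the EGM and for the PCM.

**Example 4.3** Theorem 3.4 is false for the SEGM. Let $H=\mathbb C\times\mathbb R\cong\mathbb R^3$, $\lambda=1$ and $A(w,t)=(\mu w,-1)$, where $\mu=\frac34(1+i)$. Parts A and C of Assumption 3.1 hold with $L=\|S\|=\frac34$. Let

$$C=\{(w,t):t\le-|w|\}.$$

Then $0\in VI(C,A)$, so part B holds too.

Suppose that $x_n=(w,\frac14)$ with $|w|^2=\frac54$. Then $v=x_n-Ax_n=((1-\mu)w,\frac54)$, and $|(1-\mu)w|^2=\frac{25}{32}<\frac{25}{16}$. So $v$ lies in the polar cone of $C$. Hence $y_n=0$ and $T_n=\{x:\langle v,x\rangle\le0\}$. Now

$$x_n-Ay_n=\Big(w,\frac54\Big)=\Big(\frac{4+3i}5\,w,\frac14\Big)+\frac45v,$$

and the first vector on the right is orthogonal to $v$. It follows that

$$x_{n+1}=\Big(\frac{4+3i}5\,w,\frac14\Big).$$

Although $y_n=0$ is a solution, $\{x_n\}$ moves on a circle forever and $\|x_n-y_n\|$ does not tend to zero. So the second projection onto $C$ is essential in Theorem 3.4.

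## 5 Conclusion

For a solvable VIP whose operator is the sum of a $\frac1L$-cocoercive operator and a skew operator $S$, the EGM converges weakly when $\lambda L<1$ and $\lambda\|S\|\le\frac34$, even if $\lambda L_A>1$. This determines its exact stepsize threshold for every operator $\nabla\varphi+S$ in Corollary 3.6, including the Volterra operator. It also shows that a rule based on the spectral radius of a monotone $m\times m$ matrix must lose exactly the factor $m$.

We have not determined the best constant in the condition on $\lambda\|S\|$. It lies between $\frac34$ and $(\sqrt7-1)/2$. The exact threshold of the EGM for a general matrix with a larger skew part is also left open.

## References

1. Anagnostides, I., Panageas, I.: Frequency-domain representation of first-order methods: a simple and robust framework of analysis. arXiv:2109.04603 (2021)
2. Azizian, W., Mitliagkas, I., Lacoste-Julien, S., Gidel, G.: A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games. In: Proceedings of AISTATS (2020)
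3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
4. Briceño-Arias, L.M., Davis, D.: Forward-backward-half forward algorithm for solving monotone inclusions. SIAM J. Optim. **28**, 2839–2871 (2018)
5. Cai, Y., Oikonomou, A., Zheng, W.: Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228 (2022)
6. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
7. Giselsson, P.: Nonlinear forward-backward splitting with projection correction. arXiv:1908.07449 (2019)
8. Halmos, P.R.: A Hilbert Space Problem Book, 2nd edn. Springer, New York (1982)
9. Harker, P.T., Pang, J.S.: A damped-Newton method for the linear complementarity problem. In: Computational Solution of Nonlinear Systems of Equations. Lectures in Applied Mathematics, vol. 26, pp. 265–284. AMS, Providence (1990)
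10. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
11. Jolaoso, L.O., Aphane, M.: Strong convergence inertial projection and contraction method with self adaptive stepsize for pseudomonotone variational inequalities and fixed point problems. J. Inequal. Appl. **2020**, 261 (2020)
12. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
13. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
14. Livšic, M.S.: On the spectral decomposition of linear non-selfadjoint operators. Mat. Sb. **34(76)**, 145–199 (1954)
15. Shehu, Y.: The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373 (2026)
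16. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814–1830 (1996)
17. Tran-Dinh, Q.: Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments. arXiv:2303.17192 (2023)
18. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
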